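# Occam's Razor Is Local: Guarantees for Shortest Programs on Every Simple Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust training methods often counter a learner's preference for simple models with an adversary that upweights minority groups. Bitrate-Constrained DRO restricts this adversary to groups with short descriptions. We show that such groups are protected without an adversary when the learner measures simplicity by prefix Kolmogorov complexity. For binary classification from $n$ i.i.d. examples with $b$-bit inputs, we bound the error of the minimum description length (MDL) rule under all reweightings of the inputs at once. The complexity terms are the bitrate of the reweighting, the length of a comparator, and $\ln(nb)$. The length of the learned program does not appear.

In particular, the shortest interpolating program is accurate on every simple, sufficiently sampled group whose labels follow a simple rule, however much noise it memorizes elsewhere. If the group's labels are noisy with simple conditional probabilities, its error there approaches the asymptotic nearest-neighbor error. With a penalty of $\varepsilon$ per mistake, MDL comes within $2\varepsilon$ of every simple classifier on every simple group of mass $\alpha$, at a sample size scaling as $1/(\alpha\varepsilon^2)$ up to logarithms. Counterexamples show that the interpolation guarantee fails for smallest decision trees and that the $\ln b$ term is necessary. The results are statistical, since the MDL rule is uncomputable.

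## 1 Introduction

A classifier with low average error can fail on a small subpopulation, and the failure becomes costly when that subpopulation grows at test time. A common explanation is simplicity bias: the learner settles on a short rule that serves the majority (Shah et al., 2020).

Distributionally robust optimization (DRO) responds by adding an adversary. Group DRO needs annotated groups (Sagawa et al., 2020), while unrestricted adversaries can be too pessimistic to help (Hu et al., 2018). Setlur et al. (2023) assume instead that the relevant groups are simple, and use the MDL principle to limit the adversary's bitrate. Simplicity thus appears twice in their account, as the cause of the failure and as the property that makes repair possible. This suggests a question: *if the learner itself follows the MDL principle, do simple groups still need an adversary?*

The classical Occam bound (Blumer et al., 1987) does not settle this. On a group with $n_g$ examples, it bounds the error of an interpolating program by roughly its length divided by $n_g$. A noisy majority can force that length to be of order $n$, which makes the bound vacuous for a small minority. The danger is real: the smallest interpolating decision tree can have error $1/2$ on a group that is defined by one bit, has a constant label, and makes up half of the population (Section 6.1).

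Our main contribution is a locality theorem, which shows that a universal description language removes the dependence on total length. Write $K$ for prefix complexity and $b$ for the input length. For binary labels and any source distribution, each of the following holds with high probability, simultaneously for all groups $g$ of inputs.

1. **Memorization elsewhere is harmless.** If a classifier $h$ fits the training labels in $g$, the shortest program interpolating the *whole* sample has error $O((K(g)+K(h)+\ln nb)/n_g)$ on $g$.
2. **Noise is reproduced locally.** Suppose $g$ is simple and well sampled, and $\eta(x)=P(y=1\mid x)$ has a simple approximation on $g$. Then the error of that program on $g$ is close to $\mathbb E[2\eta(1-\eta)\mid g]$.
3. **Penalized MDL is not pessimistic.** With penalty $\varepsilon\le1$ per mistake, its excess error over any $h$ on a group of mass $\alpha$ is at most $2\varepsilon$ once $n\gtrsim (K(g)+K(h)+\ln nb)/(\alpha\varepsilon^2)$.

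These results extend to soft reweightings of the inputs, including the bitrate-constrained classes of Setlur et al. with computable priors. Label-dependent groups are covered under a bounded-noise condition. All proofs are in Appendix A.

## 2 Related Work

**Robustness to unknown groups.** Setlur et al. (2023) compare their learner with a min-max value. Their bound has order $\alpha^{-1}\sqrt{(\gamma+d\ln n)/n}$, where $\gamma$ is the bitrate and $d$ counts the parameters of the entire model. Multi-group learning (Rothblum and Yona, 2021) instead gives each group its own comparator. Tosh and Hsu (2022) obtain the optimal rate for finite classes with a randomized predictor. Zhang et al. (2026) improve the rate for decision lists, and Okoroafor (2026) gives an oracle-efficient learner that is nearly optimal for mass-weighted excess risk. All of these algorithms search over a supplied family of groups. The order of our third bound is therefore familiar. What is new is that plain MDL attains it without consulting any group.

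**Interpolation by short programs.** The closest work is by Manoj and Srebro (2023). They bound the population error of the shortest interpolating program, and determine its limit when the noise is independent of the input. Harel et al. (2024) prove related results for networks. For fixed-length inputs, we obtain the asymptotic expressions of Manoj and Srebro on each simple group, with no assumption outside the group. We also determine the limit for input-dependent noise. That result is an instance of the distributional generalization conjectured for interpolators by Nakkiran and Bansal (2020).

**Group guarantees from a global objective.** Błasiok et al. (2024) show that population loss minimization yields multicalibration for most network sizes. Lattimore et al. (2011) show that the normalized Solomonoff predictor learns deterministic computable patterns in selected bits of a sequence. Our results concern a single program chosen from a finite, noisy sample. Marty et al. (2026) use two-part compression as a model of simplicity bias.

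**Techniques.** Overriding a predictor on a group is the idea behind specialists (Freund et al., 1997) and the decision lists of Tosh and Hsu. We use standard PAC-Bayes arguments (Catoni, 2007), including priors learned from part of the data (Ambroladze et al., 2006). Lemma 4.1 is a weighted version of the online covering argument of Vereshchagin and Vitányi (2010); see also Epstein and Levin (2011).

## 3 Preliminaries

**Notation.** Let $\mathcal X=\{0,1\}^b$, and let $P$ be any distribution of examples $z=(x,y)\in\mathcal X\times\{0,1\}$. Write $\eta(y\mid x)$ for its conditional law and $\eta(x)=\eta(1\mid x)$. The sample is $S=(z_1,\dots,z_n)\sim P^n$. Classifiers and groups are both elements of $\mathcal F=\{0,1\}^{\mathcal X}$. A group $g$ splits $S$ into the part $S_g$ inside it and the part $S_{\bar g}$ outside it. For a function $u$ of an example, put $u[S]=\prod_{z\in S}u(z)$.

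A *weight* is a function $w:\mathcal X\to[0,1]$. Define
$$
\alpha_w=\mathbb E\,w(x),\qquad n_w=\sum_i w(x_i),\qquad \mathbb E_w[\,\cdot\,]=\frac{\mathbb E[w(x)\,\cdot\,]}{\alpha_w},\qquad R(f,w)=\mathbb E_w\mathbf 1[f(x)\ne y].
$$
Statements that divide by $\alpha_w$ or $n_w$ assume it is positive. A *model* is a function $p:\mathcal X\to\mathbb Q\cap[0,1]$, with $p(1\mid x)=p(x)$ and $p(0\mid x)=1-p(x)$. Classifiers are special cases of models.

**Description length.** Fix a universal prefix machine. Let $K(p)$ be $\ln 2$ times the length of the shortest program that, given $b$, prints the table of $p$. We use two standard facts (Li and Vitányi, 2019).

- *Kraft's inequality:* $\sum_p e^{-K(p)}\le1$.
- *The coding theorem:* if $\mu_b\ge0$ has total mass at most one and is lower semicomputable uniformly in $b$, then $\mu_b\le e^{c}e^{-K}$ for a constant $c$ independent of $b$.

The constants $C,C_0,C_1,c_0$ below depend only on the machine.

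**Definition 3.1 (bitrate).** The bitrate of a weight $w$ is
$$
\gamma(w)=\min\Big\{\sum_{g}\xi(g)\big(\ln\xi(g)+K(g)\big):\ \xi\text{ a distribution on }\mathcal F,\ \mathbb E_{g\sim\xi}\,g=w\Big\}.
$$

This function is nonnegative and convex, and $\gamma(g)=K(g)$ for a group. Given a prior $\pi$ on weights, Setlur et al. consider the class $\mathcal W_\pi(\gamma)=\{\mathbb E_{v\sim\zeta}v:\mathrm{KL}(\zeta\|\pi)\le\gamma\}$. Definition 3.1 covers all computable choices of $\pi$ together.

**Proposition 3.2 (computable priors).** *Let $\bar\pi$ be the law of the group $\{x:v(x)>t\}$, for independent $v\sim\pi$ and $t$ uniform on $[0,1]$. If $\bar\pi$ is lower semicomputable uniformly in $b$, then every $w\in\mathcal W_\pi(\gamma)$ has $\gamma(w)\le\gamma+c_\pi$. The constant $c_\pi$ does not depend on $b$ or $\gamma$.*

## 4 Description-Length Learning Without an Adversary

We define the learning rule and then give the two properties of universal codes that make it local.

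**The MDL objective.** For a penalty $\beta\in(0,\infty]$, let
$$
J(f)=K(f)+\beta\,\#\{i:f(x_i)\ne y_i\},\qquad \sigma(f)=J(f)-\min_{f'\in\mathcal F}J(f'),
$$
with $\infty\cdot0=0$. The MDL rule returns any $f$ with slack $\sigma(f)=0$. For $\beta=\infty$ this is a shortest interpolating program. In that case our statements concern interpolators only, and are empty if the sample has conflicting labels.

Put $\lambda_f(x,y)=e^{-\beta\mathbf 1[f(x)\ne y]}$. For a sample of any size, define
$$
Z(S)=\sum_{f\in\mathcal F}e^{-K(f)}\lambda_f[S],\qquad \rho_S(f)=\frac{e^{-K(f)}\lambda_f[S]}{Z(S)},
$$
with $\rho_S=0$ if $Z(S)=0$. The MDL rule returns a mode of the posterior $\rho_S$.

**How many programs are nearly optimal?** In an ordinary language, exponentially many equally short descriptions may fit the majority. The learner can use this freedom to fit a minority's training labels by coincidence. A universal language would turn the same freedom into a shorter program.

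**Lemma 4.1 (the mode is heavy).** *For every $\beta$, every sample of size $n$ and every $f$ with $J(f)<\infty$,*
$$
\rho_S(f)\ge e^{-\sigma(f)}(2nb)^{-C_0}.
$$

**Repairing a simple group is cheap.** A *comparator* is a classifier if $\beta<\infty$. If $\beta=\infty$, it is any model $p$, and we set $\lambda_p(x,y)=p(y\mid x)$.

**Lemma 4.2 (patching).** *If $Z(S)>0$, then, summing over groups $g$ and comparators $p$,*
$$
\sum_{g,p}e^{-K(g)-K(p)}\,Z(S_{\bar g})\,\lambda_p[S_g]\le e^{c_0}Z(S).
$$

**Why do these properties give locality?** Take $\beta=\infty$ and suppose $h$ fits $S_g$. A shortest interpolator of $S_{\bar g}$ can be patched with $h$ on $g$. So a shortest interpolator of $S$ is within $K(g)+K(h)+O(1)$ of optimal for $S_{\bar g}$. By Lemma 4.1, only $e^{K(g)+K(h)}\operatorname{poly}(nb)$ classifiers have this property, however long their programs are. This list is determined by the data outside $g$, so the examples inside $g$ act as a fresh test set for it.

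## 5 Theoretical Analysis

We first state the locality theorem. We then apply it to interpolation, label noise and excess risk. Throughout, $\delta\in(0,1)$.

**Theorem 5.1 (locality).** *Fix $\beta\in(0,\infty]$. For each comparator $p$, fix a function $r_p:\mathcal X\times\{0,1\}\to[0,\infty)$, which may depend on $P$ but not on $S$. With probability at least $1-\delta$, for all $f$ with $J(f)<\infty$, all weights $w$ and all comparators $p$,*
$$
n\,\mathbb E\big[w\,(1-\lambda_f r_p)\big]+\sum_{i=1}^n w(x_i)\ln\big(\lambda_p(z_i)r_p(z_i)\big)\le 2\gamma(w)+2K(p)+\sigma(f)+C_1\ln(2nb)+\ln\frac1\delta ,
$$
*where $0\ln0=0$.*

The complexity of $f$ enters only through its slack, which is zero for the MDL rule. The remaining results come from different choices of $r_p$. They share the complexity term
$$
\Gamma=\Gamma(f,w,p)=3\gamma(w)+3K(p)+\sigma(f)+C\ln(2nb/\delta),
$$
where $C$ is sufficiently large, and in particular $\Gamma\ge1$.

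**Interpolation.** Let $\widehat H_w(p)=n_w^{-1}\sum_i w(x_i)\ln(1/p(y_i\mid x_i))$ be the weighted training log loss.

**Theorem 5.2 (local overfitting bound).** *Let $\beta=\infty$. With probability at least $1-\delta$, for all interpolators $f$, weights $w$ and models $p$,*
$$
R(f,w)\le 1-e^{-\widehat H_w(p)}+\frac{\Gamma}{n_w}.
$$

If a classifier $h$ fits the labels in $g$, then $\widehat H_g(h)=0$ and $R(f,g)\le\Gamma/n_g$. Apart from $K(g)$ and the logarithm, this is the order of the Occam bound for training on $g$ alone. The rest of the distribution is arbitrary.

If $h$ has training error $\hat\epsilon$ on $g$, let $p$ flip $h$ with probability $\hat\epsilon$. Then $K(p)\le K(h)+O(\ln 2n)$, and the leading term is $1-\hat\epsilon^{\hat\epsilon}(1-\hat\epsilon)^{1-\hat\epsilon}$. This is the function that Manoj and Srebro obtain for the whole population, evaluated at the group's own noise level.

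**Label noise.** When a simple model approximates $\eta$ on the group, we can determine the error from both sides. For a model with values in $(0,1)$, put
$$
\chi_p^2(x)=\frac{(\eta(x)-p(x))^2}{p(x)(1-p(x))}.
$$

**Theorem 5.3 (local distributional generalization).** *Let $\beta=\infty$, and fix any $\phi:\mathcal X\times\{0,1\}\to[0,1]$ independently of $S$. With probability at least $1-\delta$, for all interpolators $f$, weights $w$ and models $p$ with values in $(0,1)$,*
$$
\big|\mathbb E_w\,\phi(x,f(x))-\mathbb E_w\,\phi(x,y)\big|\le 8\sqrt{\mathbb E_w\chi_p^2+\frac{\Gamma}{\alpha_w n}} .
$$

The test $\phi$ need not be simple. When the right side is small, the test cannot distinguish the program's predictions on the group from fresh labels. Taking $\phi(x,a)=\eta(1-a\mid x)$ shows that $R(f,w)$ is within the same bound of $\mathbb E_w[2\eta(1-\eta)]$. This is the asymptotic nearest-neighbor error of Cover and Hart (1967). In the limit, no simplicity assumption on $\eta$ remains.

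**Corollary 5.4 (nearest-neighbor limit).** *Let $P$ be any distribution on $\{0,1\}^{\mathbb N}\times\{0,1\}$. Truncate inputs to $b_n$ bits, where $b_n\to\infty$ and $\ln b_n=o(n)$. Suppose that, with probability tending to one, the truncated sample has no conflicting labels, and let $\hat f_n$ be a shortest interpolator. Then for every measurable $[0,1]$-valued $\phi$,*
$$
\mathbb E_x\,\phi(x,\hat f_n(x))\to\mathbb E\,\phi(x,y)\quad\text{in probability}.
$$
*In particular, the error of $\hat f_n$ converges in probability to $\mathbb E[2\eta(1-\eta)]$.*

**Excess risk.** A small finite penalty avoids the extra error caused by fitting noise.

**Theorem 5.5 (excess risk under all simple shifts).** *With probability at least $1-\delta$, for all $\beta\in(0,1]$, classifiers $f,h$ and weights $w$,*
$$
R(f,w)-R(h,w)\le\beta\,\mathbb E_w\mathbf 1[f\ne h]+\frac{\Gamma(f,w,h)}{\beta\,\alpha_w n},
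$$
*where the slack of $f$ is computed at $\beta$.*

Let $\hat f$ be the MDL rule with $\beta=\varepsilon$. Let $\mathcal W$ be any family of weights with mass at least $\alpha$ and bitrate at most $\gamma$, and let $\mathcal H$ be any class of classifiers with $K(h)\le d$. If $n\gtrsim(\gamma+d+\ln(2nb/\delta))/(\alpha\varepsilon^2)$, then
$$
\sup_{w\in\mathcal W}R(\hat f,w)\le\sup_{w\in\mathcal W}\min_{h\in\mathcal H}R(h,w)+2\varepsilon\le\min_{h\in\mathcal H}\sup_{w\in\mathcal W}R(h,w)+2\varepsilon .
$$
Thus one classifier matches the population Group DRO value to within $2\varepsilon$ for all such pairs $(\mathcal W,\mathcal H)$, without being given either. Even a learner that is told the group needs order $d/(\alpha\varepsilon^2)$ examples in the worst case. This is the standard agnostic lower bound (Shalev-Shwartz and Ben-David, 2014), applied to $\Theta(d)$ points of total mass $\alpha$.

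**Groups that depend on the label.** No learner has small excess risk on all such groups in general. If the label is a fair coin, the errors of any classifier on $\{y=0\}$ and $\{y=1\}$ sum to one, yet each group has a perfect constant classifier. Under bounded noise, MDL still recovers the clean rule.

**Corollary 5.6 (label-dependent shifts).** *The following holds on the event of Theorem 5.5. Let $v:\mathcal X\times\{0,1\}\to[0,1]$ have $\mathbb Ev>0$, let $Q=vP/\mathbb Ev$, and put $w=(v(\cdot,0)+v(\cdot,1))/2$. If $\eta(h(x)\mid x)\ge(1+\mu)/2$ wherever $w(x)>0$, and $0<\beta\le\mu/2$, then*
$$
Q\big(f(x)\ne h(x)\big)\le\frac{4\,\Gamma(f,w,h)}{\mu\beta\,n\,\mathbb Ev}.
$$

By convexity, $\gamma(w)\le\max_y\gamma(v(\cdot,y))$. It therefore suffices that the group is simple given the label, which is the assumption of Setlur et al.

**Remark 5.7 (other languages).** Let $\pi$ be a prior on $\mathcal F$ such that, for independent $f,g,h\sim\pi$, the law of $gh+(1-g)f$ is at most $e^c\pi$. For example, random formulas in which each node is an if-then-else with probability $1/4$, and otherwise a leaf, have $c=\ln4$. Replace $K$ by $-\ln\pi$ and use classifiers as comparators. Then Theorem 5.1 holds for *one random draw* $f\sim\rho_S$, with $c+\ln(e\sqrt n)$ in place of $\sigma(f)+C_1\ln(2nb)$. Universality is what lets us pass from a draw to the mode.

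## 6 Counterexamples

### 6.1 Does every notion of simplicity protect simple groups?

A decision tree can assign a constant label to a one-bit group by adding one leaf. Cheap patching of this kind is not sufficient.

**Proposition 6.1 (smallest trees are not local).** *For infinitely many $n$, there is a distribution with $b\le n^9$ and a group $g$ with the following properties. The group is defined by one input bit, has mass $1/2$, and has constant label $0$. With probability $1-o(1)$, every interpolating decision tree with the fewest leaves has error $1/2$ on $g$.*

On the same distribution, Theorem 5.2 gives the shortest program error $O(\ln n/n)$ on $g$ with high probability.

### 6.2 Is the dependence on the input length needed?

**Proposition 6.2 (the $\ln b$ term is necessary).** *There is a universal prefix machine for which the following holds. Let $b=2^m$ with $m\ge7$, let $n\ge12$, and let $0<\alpha\le1/2$ satisfy $\alpha n\le(m-6)/10$. There is a distribution under which $g=\{x:x_1=1\}$ has mass $\alpha$ and constant label $0$, but with probability at least $0.8$ every shortest interpolator has error $1/2$ on $g$.*

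Here the group and its rule both have constant complexity, and $\Omega(\ln b)$ examples from the group are still required.

## 7 Conclusion

Under a universal description language, the statistical cost of a group is controlled by its bitrate and the length of a good rule for it, up to a logarithmic term. Complexity and noise elsewhere add nothing further. For this idealized learner, simple reweightings of the inputs require no adversary. The decision tree example shows one way a restricted language loses this property: it leaves many equally cheap ways to fit the majority.

**Limitations.** The MDL rule is uncomputable, and we do not claim that the sampler of Remark 5.7 is efficient or that gradient descent resembles either learner. The constants depend on the machine. In Theorem 5.5, one penalty targets one accuracy, so the bound does not give every group size its best rate simultaneously. For label-dependent groups with arbitrary noise, we do not compete with the min-max value.

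## A Omitted Proofs

We begin with an inequality that is used several times. Put $\nu(g,p)=e^{-K(g)-K(p)}$, which has total mass at most one. Let $\xi$ attain the minimum defining $\gamma(w)$. For any $F\ge0$ and any comparator $p$, Jensen's inequality applied to $\nu(g,p)F(g,p)/\xi(g)$ gives
$$
\mathbb E_{g\sim\xi}\ln F(g,p)\le\gamma(w)+K(p)+\ln\sum_{g',p'}\nu(g',p')F(g',p').\tag{1}
$$

### A.1 Proof of Proposition 3.2

Let $w=\mathbb E_{v\sim\zeta}v$ with $\mathrm{KL}(\zeta\|\pi)\le\gamma$. Let $\xi$ be the law of $\{x:v(x)>t\}$ for $v\sim\zeta$ and uniform $t$. Its mean is $w$, and $\mathrm{KL}(\xi\|\bar\pi)\le\gamma$ by data processing. The coding theorem gives $K(g)\le-\ln\bar\pi(g)+c_\pi$. Substituting this in Definition 3.1 proves the claim. ∎

### A.2 Proof of Lemma 4.1

For a sample $T$ of size $n$ and $0\le k\le n$, let $B(T,k)$ be the set of classifiers with at most $k$ mistakes on $T$. This family has $N=(n+1)2^{(b+1)n}$ members, counted with multiplicity. Write $\mathsf m(B)=\sum_{f\in B}e^{-K(f)}$. We claim that each nonempty member satisfies
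$$
\mathsf m(B)\le(2nb)^{O(1)}\max_{f\in B}e^{-K(f)}.\tag{2}
$$

**A marking procedure.** Given $n$, $b$ and an integer $j\ge0$, run all programs in parallel. When a program $\omega$ halts and prints a classifier $f_\omega$, set $u_\omega=\min\{1,2^{j-|\omega|}\}$ and decide whether to mark it. The halting programs are prefix-free, so $\sum_\omega u_\omega\le2^j$.

Call $B$ *hit* once it contains the output of a marked program. With $M$ the number of marks so far, define
$$
\Phi=\sum_{B\text{ not hit}}\ \prod_{\omega\text{ seen},\,f_\omega\in B}(1+u_\omega)\;+\;N\,2^M\prod_{\omega\text{ seen}}(1+u_\omega)^{-1}.
$$
Initially $\Phi=2N$.

Suppose the next program were marked with probability $u=u_\omega$. The term of each unhit set containing $f_\omega$ would be multiplied in expectation by $(1-u)(1+u)\le1$. The terms of other sets would not change, and the last term would keep its expectation. So some decision does not increase $\Phi$, and marking is such a decision when $u=1$.

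The procedure marks when $u=1$, and otherwise takes the decision with the smaller potential, not marking on ties. It is computable, because $\Phi$ is rational and membership in each $B$ is decidable. It maintains $\Phi\le2N$.

**Few programs are marked.** The last term gives $2^M\le2\exp(2^j)$, so $M<2^{j+2}$. A marked classifier is specified by $n$, $j$ and its position among the marks. Hence
$$
K(f_\omega)\le j\ln2+O\big(\ln(2n)+\ln(j+2)\big).\tag{3}
$$

**Every heavy set is hit.** If $B$ is never hit, then $u_\omega<1$ for every $\omega$ with $f_\omega\in B$. Since $1+u\ge2^u$ on $[0,1]$,
$$
2^j\,\mathsf m(B)\le\sum_{\omega:f_\omega\in B}u_\omega\le\log_2(2N).
$$
For a nonempty $B$, take the least $j$ with $2^j\mathsf m(B)>\log_2(2N)$. Then $B$ is hit. Also $j\ge1$, so $2^j\le2\log_2(2N)/\mathsf m(B)$.

The set $B$ contains a classifier that vanishes outside the inputs of $T$, and such a classifier has complexity $O(nb)$. Thus $j=O(nb)$. Since $\log_2(2N)=O(nb)$ as well, (3) proves (2).

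Finally, grouping classifiers by their number of mistakes gives
$$
Z(S)\le\sum_{k=0}^n e^{-\beta k}\,\mathsf m(B(S,k))\le(n+1)(2nb)^{O(1)}e^{-\min J}.
$$
The lemma follows from $\rho_S(f)=e^{-J(f)}/Z(S)$. ∎

### A.3 Proof of Lemma 4.2

For a model $p$, let $h\sim p$ be the random classifier with independent values $h(x)\sim\mathrm{Bernoulli}(p(x))$. Define
$$
\mu(f')=\sum_{f,g,p}e^{-K(f)-K(g)-K(p)}\Pr_{h\sim p}\big[gh+(1-g)f=f'\big],
$$
where $p$ ranges over all models. This function has mass at most one and is lower semicomputable uniformly in $b$. The coding theorem gives $\mu\le e^{c_0}e^{-K}$. Multiplying by $\lambda_{f'}[S]$ and summing over $f'$ yields
$$
\sum_{g,p}e^{-K(g)-K(p)}Z(S_{\bar g})\,\mathbb E_{h\sim p}\lambda_h[S_g]\le e^{c_0}Z(S).
$$
If $p$ is a classifier, the expectation equals $\lambda_p[S_g]$. This settles the case $\beta<\infty$.

If $\beta=\infty$ and $Z(S)>0$, the sample has no conflicting labels. The expectation is then the product of $p(y\mid x)$ over the *distinct* examples in $S_g$, which is at least $\lambda_p[S_g]$. ∎

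### A.4 Proof of Theorem 5.1 and Remark 5.7

When $Z(S)>0$, we also have $Z(S_{\bar g})>0$, and we define
$$
U(g,p)=\frac{Z(S_{\bar g})}{Z(S)}\lambda_p[S_g],\qquad
V_f(g,p)=\frac{Z(S)}{Z(S_{\bar g})}\,r_p[S_g]\,e^{n\mathbb E[g(1-\lambda_fr_p)]}.
$$
Set $V_f=0$ when $Z(S)=0$. By the definition of the posterior,
$$
\rho_S(f)V_f(g,p)\le\rho_{S_{\bar g}}(f)\,(\lambda_fr_p)[S_g]\,e^{n\mathbb E[g(1-\lambda_fr_p)]},\tag{4}
$$
with equality when $Z(S)>0$.

First let the sample size be Poisson with mean $n$, keeping the number $n$ in the exponents fixed. The counts of distinct examples are independent Poisson variables. Therefore $S_g$ and $S_{\bar g}$ are independent, and for every fixed $u\ge0$,
$$
\mathbb E\,u[S_g]=e^{n\mathbb E[g(u-1)]}.
$$
Conditionally on $S_{\bar g}$, the right side of (4) thus has mean $\rho_{S_{\bar g}}(f)$. It follows that
$$
W(S)=\sum_f\rho_S(f)\sum_{g,p}\nu(g,p)V_f(g,p)
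$$
has mean at most one.

The Poisson size equals $n$ with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$, and on that event $S\sim P^n$. Hence $\mathbb E_{S\sim P^n}W(S)\le e\sqrt n$. By Markov's inequality, $W(S)\le e\sqrt n/\delta$ with probability at least $1-\delta$.

On this event, Lemma 4.1 gives, for every $f$ with $J(f)<\infty$,
$$
\sum_{g,p}\nu(g,p)V_f(g,p)\le\frac{e\sqrt n}{\delta\,\rho_S(f)}\le\frac{e\sqrt n}{\delta}\,e^{\sigma(f)}(2nb)^{C_0}.\tag{5}
$$
Lemma 4.2 gives $\sum_{g,p}\nu(g,p)U(g,p)\le e^{c_0}$. Apply (1) to $U$ and to $V_f$, and add the two inequalities. The ratios of partition functions cancel:
$$
\ln\big(U(g,p)V_f(g,p)\big)=n\mathbb E[g(1-\lambda_fr_p)]+\sum_i g(x_i)\ln\big(\lambda_p(z_i)r_p(z_i)\big).
$$
This expression is linear in $g$, so averaging over $g\sim\xi$ replaces $g$ by $w$. The theorem follows.

For Remark 5.7, the assumption on $\pi$ replaces the coding theorem in Section A.3. The bound $\mathbb EW(S)\le e\sqrt n$ is unchanged. Markov's inequality for the joint law of $S$ and $f\sim\rho_S$ bounds the left side of (5) by $e\sqrt n/\delta$. The rest of the proof is the same. ∎

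### A.5 Proof of Theorem 5.2

Apply Theorem 5.1 with $r_p\equiv n/k$ for each $k\in\{1,\dots,n\}$, at confidence $\delta/n$. For $C$ large, each right side is at most $\Gamma-1$.

Let $a=1-R(f,w)$ and $k=\max\{1,\lceil na\rceil\}$, so that $a\le k/n\le a+1/n$. Then
$$
\mathbb E[w(1-\lambda_fr_p)]=\alpha_w(1-an/k)\ge0.
$$
Consequently $n_w\ln(n/k)-n_w\widehat H_w(p)\le\Gamma-1$, and
$$
a+\frac1n\ge\frac kn\ge e^{-\widehat H_w(p)-(\Gamma-1)/n_w}\ge e^{-\widehat H_w(p)}-\frac{\Gamma-1}{n_w}.
$$
The claim follows because $n_w\le n$. ∎

### A.6 Proof of Theorem 5.3

Fix $\tau\in\{\pm j/(2n):1\le j\le n\}$ and put $u=1/(1-\tau\phi)$. Then
$$
0<u\le2,\qquad |u-1|\le2|\tau|,\qquad u-1\le\tau\phi+2\tau^2.
$$
Apply Theorem 5.1 at confidence $\delta/(4n)$. Take $r_p(x,y)=1/(\eta(y\mid x)u(x,y))$ where $\eta(y\mid x)>0$, and $r_p=0$ elsewhere.

**The population term.** Averaging over $y$ gives $\mathbb E[\lambda_fr_p\mid x]\le1-\tau\phi(x,f(x))$. So the first term in Theorem 5.1 is at least $n\tau\,\mathbb E[w\,\phi(x,f(x))]$.

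**The empirical term.** Put $\psi_p(x,y)=\eta(y\mid x)u(x,y)/p(y\mid x)$. The second term is almost surely $-\sum_iw(x_i)\ln\psi_p(z_i)$. For each $g$ and $p$,
$$
\mathbb E\,\psi_p[S_g]=\big(1+\mathbb E[g(\psi_p-1)]\big)^n\le e^{n\mathbb E[g(\psi_p-1)]}.
$$
Let $F(g,p)=\psi_p[S_g]e^{-n\mathbb E[g(\psi_p-1)]}$ for models with values in $(0,1)$, and $F=0$ for other models. Apply Markov's inequality to $\sum\nu F$, and then (1). With probability at least $1-\delta/(4n)$, for all $w$ and all such $p$,
$$
\sum_iw(x_i)\ln\psi_p(z_i)\le n\mathbb E[w(\psi_p-1)]+\gamma(w)+K(p)+\ln\frac{4n}\delta .
$$

Fix $x$ and let $s(y)=\eta(y\mid x)/p(y\mid x)-1$. Under $y\sim p$, this variable has mean zero and second moment $\chi_p^2$. Therefore
$$
\begin{aligned}
\mathbb E[\psi_p-1\mid x]&=\mathbb E_{y\sim\eta}[u-1]+\mathbb E_{y\sim p}[s^2u]+\mathbb E_{y\sim p}[s(u-1)]\\
&\le\tau\,\mathbb E[\phi(x,y)\mid x]+2\tau^2+2\chi_p^2+2|\tau|\sqrt{\chi_p^2}\\
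&\le\tau\,\mathbb E[\phi(x,y)\mid x]+3\tau^2+3\chi_p^2 .
\end{aligned}
$$

**Choosing $\tau$.** Write $\Delta=\mathbb E_w\phi(x,f(x))-\mathbb E_w\phi(x,y)$ and $A=\mathbb E_w\chi_p^2+\Gamma/(\alpha_wn)$. By a union bound, with probability at least $1-\delta$ all $2n$ values of $\tau$ satisfy
$$
\tau\Delta\le3\tau^2+3A.
$$
If $A>1/4$, the theorem is trivial. Otherwise, since $A\ge1/n$, the grid contains a $\tau$ with the sign of $\Delta$ and $\sqrt A/2\le|\tau|\le\sqrt A$. Then $|\Delta|\le3|\tau|+3A/|\tau|\le8\sqrt A$. ∎

### A.7 Proof of Corollary 5.4

Fix a rational $\theta\in(0,1/2)$. Clipping $\eta$ to $[\theta,1-\theta]$ changes it by at most $\theta$, and functions of finitely many bits are dense in $L^2$. So there is a rational-valued $p$, depending on finitely many bits and taking values in $[\theta,1-\theta]$, with $\mathbb E(\eta-p)^2\le2\theta^2$.

For large $b$, Jensen's inequality gives the same bound with $\mathbb E[\eta\mid x_{1:b}]$ in place of $\eta$. Thus $\mathbb E\chi_p^2\le4\theta$ for the truncated distribution. Both $K(p)$ and the bitrate of $w\equiv1$ are bounded independently of $b$.

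Apply Theorem 5.3 with $w\equiv1$, $\delta=1/n$ and the test $\phi_b(x,a)=\mathbb E[\phi(x,a)\mid x_{1:b}]$. Since $\Gamma/n\to0$, its bound is at most $16\sqrt\theta+o(1)$. We have $\mathbb E_x\phi_b(x,\hat f_n(x))=\mathbb E_x\phi(x,\hat f_n(x))$, and martingale convergence gives $\mathbb E\phi_b(x,y)\to\mathbb E\phi(x,y)$. Letting $\theta\to0$ proves the first claim. The second is the case $\phi(x,a)=\eta(1-a\mid x)$. ∎

### A.8 Proofs of Theorem 5.5 and Corollary 5.6

For each $\beta'\in\{1/n,2/n,\dots,1\}$, apply Theorem 5.1 with $r_h=1/\lambda_h$ at confidence $\delta/n$. The empirical term vanishes. Put $D=\mathbf 1[f(x)\ne y]-\mathbf 1[h(x)\ne y]$, so that $D^2=\mathbf 1[f(x)\ne h(x)]$. Since $1-e^{-t}\ge t-t^2$ for $|t|\le1$,
$$
1-\lambda_fr_h=1-e^{-\beta'D}\ge\beta'D-\beta'^2D^2.
$$

Given $\beta\in(0,1]$, take $\beta'=\lceil n\beta\rceil/n$. Passing from $\beta$ to $\beta'$ raises each objective value by between zero and one, so it raises each slack by at most one. With $\Gamma$ computed at $\beta$ and $C$ large enough, we obtain
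$$
\mathbb E_wD\le\beta'\,\mathbb E_wD^2+\frac{\Gamma-1}{\beta'\alpha_wn}\le\beta\,\mathbb E_wD^2+\frac1n+\frac{\Gamma-1}{\beta\alpha_wn}.
$$
This proves the theorem, because $\beta\alpha_w\le1$.

For the corollary, the noise condition gives $\mathbb E_wD\ge\mu\,\mathbb E_wD^2$. With $\beta\le\mu/2$, the theorem then yields $\mathbb E[wD^2]\le2\Gamma/(\mu\beta n)$. Now use $v\le2w$ and divide by $\mathbb Ev$. ∎

### A.9 Proof of Proposition 6.1

For $s\ge1$, let $n=2^{s+3}(s+1)$ and $k=2^{9(s+1)}$. An input is $(x_0,a,v)\in\{0,1\}\times\{0,1\}^s\times\{0,1\}^k$, so $b\le n^9$. The bit $x_0$ and the address $a$ are independent and uniform.

- If $x_0=0$, all bits of $v$ equal one fair bit $t$, and the label is the parity of $(a,t)$.
- If $x_0=1$, then $v$ is uniform and the label is $0$. This is the group $g$.

With probability $1-o(1)$, three events hold.

1. All $2^{s+1}$ support points outside $g$ are sampled. The failure probability is at most $2^{s+1}e^{-2(s+1)}$.
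2. Each address has at most $8(s+1)$ examples in $g$. The mean is $4(s+1)$, so Chernoff's bound gives failure probability at most $2^se^{-4(s+1)/3}$.
3. Each address $a$ has an index $j(a)$ such that $v_{j(a)}$ equals the parity of $a$ on all its examples in $g$. Given the second event, the failure probability is at most $2^s\exp(-k2^{-8(s+1)})$.

On these events, the tree that reads $a$, then reads $v_{j(a)}$, and outputs their parity interpolates with $2^{s+1}$ leaves.

In any tree, the support points outside $g$ that reach a given leaf form a subcube in $(a,t)$ or the empty set. Parity is not constant on a subcube with more than one point. So an interpolating tree needs at least $2^{s+1}$ leaves, and in a smallest one each leaf receives exactly one of these points.

Every query of a smallest tree must therefore split the points that reach it. It follows that each path reads every address bit once, reads exactly one bit of $v$, and never reads $x_0$. Its leaf outputs the parity of the bits read. On $g$ these are independent fair bits, so the error is $1/2$. ∎

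### A.10 Proof of Proposition 6.2

The pigeonhole step below adapts an argument in Manoj and Srebro (2023), which they credit to Razborov.

Start with any universal prefix machine and define a new one. The program $0$ followed by a $\lceil\log_2b\rceil$-bit index $j$ prints the classifier $x\mapsto x_j$. The program $11111\omega$ runs $\omega$ on the original machine. The new machine is prefix-free and universal.

Let $b=2^m$. Coordinate programs have length $m+1$. By Kraft's inequality, at most $2^{m-4}=b/16$ halting programs of the second kind have length at most $m+1$. So there is a set of at least $2^{15b/16-1}$ inputs with $x_1=0$ on which every classifier printed by these programs is constant.

A Hamming ball of radius $b/4$ has at most $2^{0.82b}$ points, so this set contains two inputs at distance more than $b/4$. Name them $x^0$ and $x^1$ so that $I=\{j:x^0_j=0,\ x^1_j=1\}$ has at least $b/8$ elements. Note that $1\notin I$.

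With probability $\alpha$, draw $x$ uniformly from $g$ and label it $0$. Otherwise draw $(x^0,0)$ or $(x^1,1)$ with equal probability. Both of these points are sampled except with probability $2(3/4)^{12}<0.07$. By Markov's inequality, $n_g\le m-6$ except with probability $0.1$. Given this, some coordinate in $I$ vanishes on all of $S_g$, except with probability at most
$$
(1-2^{-n_g})^{b/8}\le e^{-8}.
$$

So with probability at least $0.8$, a coordinate program interpolates and the sample contains both $x^0$ and $x^1$. No program of the second kind with length at most $m+1$ separates these two inputs. Every shortest interpolator is therefore a coordinate in $I$, and has error $1/2$ on $g$. ∎
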